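# Oracle Nonparametric Inference under Data Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when source datasets with arbitrarily dissimilar mean functions can shorten a valid confidence interval for a target mean function. If coverage is required for every fixed target, they cannot improve its rate. We therefore require coverage whenever the mean functions are exchangeable, which allows any fixed list of functions in random order. The benchmark is the Bayesian interval of an oracle who knows the mean and the covariance kernel of these functions. We construct an interval with finite-sample coverage whose length is at most an explicit multiple of the oracle length, plus a remainder equal in order to the length obtainable from $N$ target observations. For every reproducing kernel Hilbert space, we give a three-term relationship among $N$, the sample sizes and the number of sources that is both sufficient and necessary, with no logarithmic gap. No similarity, Gaussianity, low rank, eigengap or self-similarity is assumed. In particular, up to this remainder, one valid interval adapts to all convex function classes at once. For cubic splines and datasets of size $n_0$, the remainder begins to improve at $n_0^{1/4}$ sources, where it jumps, and becomes parametric at $n_0^{2/3}$ sources.

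*MSC:* Primary 62G15; secondary 62G08, 62C12.

*Keywords:* data integration, honest confidence interval, kernel ridge regression, empirical Bayes, oracle inequality.

## 1. Introduction

A regression curve is often needed for one small cohort, while many other cohorts have been measured on the same variables. Transfer learning uses those cohorts when their curves are close to the target curve. Shang, Sang and Jin (2025) asked a more ambitious question. Can sources that are *not* close to the target give valid and shorter nonparametric intervals, and how must the sample sizes be related for this to happen?

For a fixed target the answer is negative, since the law of the sources does not depend on the target function. The bound of Low (1997) then applies unchanged. Chen et al. (2025) and Meng and Li (2026) prove results of this kind for finite-dimensional parameters. Remark 2 explains why the rate claimed by Shang, Sang and Jin under distribution shift cannot hold as stated.

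The answer changes if the target is not singled out by an adversary. Suppose the $M+1$ mean functions are exchangeable. They may be far apart, but the sources now reveal *how* such functions vary. An oracle who knew their mean and covariance would use that covariance as the kernel in the Bayesian interval of Wahba (1983). Its posterior standard deviation $\tau$ can be polynomially smaller than the minimax error. This happens when the functions span a space of low dimension, differ by smooth offsets, or depend on few covariates. We ask how much source data is needed to match this oracle while keeping coverage for every population of mean functions.

Our method splits each source into four blocks and fits an undersmoothed kernel ridge regression to each. Two blocks select a subspace of linear smoothers for the target design. The other two estimate the risk of every smoother in that subspace. The minimizer gives the center of the interval, and the minimum gives its radius.

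Our contributions are as follows. First, with $n_0$ target observations and $M$ sources of size $4n$, the interval has coverage $1-\alpha$ and its radius satisfies
$$
\mathbb E\,\hat r^2\le \frac{1+\eta}{\alpha}\,\tau^2+C\omega_N^2 .
$$
Here $\eta>0$ is arbitrarily small, and $\omega_N$ is the minimax error of an experiment with $N$ observations from the target. This holds as soon as $M$ exceeds a constant multiple of
$$
\Big(\frac Nn\Big)^2+\Big(1+\frac{n_0}n\Big)\Big\{\Big(1+\frac Nn\Big)D_1+\frac{n_0}nD_2\Big\},\tag{1.1}
$$
where $D_1$ and $D_2$ count eigenvalues of the target Gram matrix. Second, each term of (1.1) is necessary, for every kernel and all designs satisfying our norm equivalence. Third, we identify the effective size of the integrated data. For $n\ge n_0$ it is $n_0\vee\{nM/(\sqrt M+D_1)\}$ above a threshold in $M$, and $n_0$ below it.

Our coverage criterion is the empirical Bayes coverage of Morris (1983). The closest earlier work is Armstrong, Kolesár and Plagborg-Møller (2022), who obtain asymptotically valid intervals for normal means from estimated moments of the bias. We borrow that idea, together with the use of risk estimates as radii (Robins and van der Vaart, 2006). Xie (2026) studies nonparametric empirical Bayes intervals for individual effects, and Zheng, Zhou and Zhu (2026) give conformal regions for latent variables.

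Prediction with an estimated covariance is standard for functional data, with intervals justified under Gaussian assumptions (Yao, Müller and Wang, 2005). Estimation with a shared subspace of low dimension is studied by Kong et al. (2020), who also use cross-products of split samples, and by Tripuraneni, Jin and Jordan (2021). For a single dataset, adaptive inference requires removing functions from the model (Giné and Nickl, 2010) or covering only most points (Cai, Low and Ma, 2014). We know of no earlier necessary and sufficient condition for valid inference to match an oracle with an unrestricted covariance.

Section 2 describes the procedure and Section 3 states the assumptions. Section 4 contains the main theorems and examples, and Section 5 concludes. All proofs are in Section 6.

## 2. Estimation and inference under data integration

### 2.1 The model and the oracle

Let $\mathcal H$ be a separable reproducing kernel Hilbert space (RKHS) on $\mathcal X$ with kernel $R$. We observe
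$$
Y_i^{(m)}=f^{(m)}(X_i^{(m)})+e_i^{(m)},\qquad m=0,1,\dots,M,
$$
with $M\ge1$. The target $m=0$ has $n_0$ observations. Each source has four blocks of $n$ observations. The designs are fixed, or conditioned upon, and may differ between datasets. We want an interval $[\hat\mu-\hat r,\hat\mu+\hat r]$ for $f^{(0)}(x)$, where $x$ is a given point with $R(x,x)>0$.

Write $Af=(f(X_i^{(0)}))_{i\le n_0}$, let $G=AA^*$ be the target Gram matrix, and let $|\cdot|$ be the Euclidean norm. The mean functions are random with a common marginal law. Define
$$
\tau^2=\min_{a\in\mathbb R,\;w\in\mathbb R^{n_0}}\Big[\mathbb E\{f^{(0)}(x)-a-w^\top Af^{(0)}\}^2+|w|^2\Big].\tag{2.1}
$$
With unit noise variance, this is the mean squared error of the best affine predictor $a+w^\top Y^{(0)}$. Equivalently, it is the posterior variance of $f^{(0)}(x)$ under the Gaussian prior having the true mean and covariance.

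Without sources, one can use the minimizer $w$ in
$$
\bar\omega^2=\min_w\{\|R_x-A^*w\|_{\mathcal H}^2+|w|^2\}=\max\{f(x)^2:|Af|^2+\|f\|_{\mathcal H}^2\le1\}.\tag{2.2}
$$
Both expressions equal $\langle R_x,(I+A^*A)^{-1}R_x\rangle_{\mathcal H}$. We call $w^\top Y^{(0)}\pm\bar\omega/\sqrt\alpha$ the *target-only interval*.

### 2.2 The procedure

Fix $N\ge n_0$, and put $\lambda=1/N$ and $L=\lfloor M/2\rfloor$. The constants $\varepsilon,C_0,C_1$ are chosen in Section 6.2, and $\omega_N$ is defined in (3.2). If $N<C_0n_0$, report the target-only interval. Otherwise proceed as follows.

**Step 1.** For each source $m\le L$ and each of its blocks $\mathcal B_{mj}$, $j=1,\dots,4$, compute
$$
\hat f_{mj}=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i\in\mathcal B_{mj}}\big(Y_i^{(m)}-f(X_i^{(m)})\big)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.
$$
Set $\hat y_{mj}=\hat f_{mj}(x)$ and $\hat z_{mj}=A\hat f_{mj}$.

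**Step 2.** Let $S_0\subseteq\mathbb R^{n_0}$ be spanned by the eigenvectors of $G$ with eigenvalues above $\varepsilon^2$. On $S_0$ define the quadratic form
$$
\hat q(w)=\frac1L\sum_{m=1}^L(w^\top\hat z_{m3})(w^\top\hat z_{m4}).
$$
Let $\hat S\subseteq S_0$ be spanned by its eigenvectors with eigenvalues above $\varepsilon^2$.

**Step 3.** Put
$$
\hat Q(a,w)=\frac1L\sum_{m=1}^L(\hat y_{m1}-a-w^\top\hat z_{m1})(\hat y_{m2}-a-w^\top\hat z_{m2})+|w|^2 .
$$
Let $(\hat a,\hat w)$ minimize $\hat Q_+=\max(\hat Q,0)$ over $\mathbb R\times\hat S$, and report
$$
\hat\mu=\hat a+\hat w^\top Y^{(0)},\qquad
\hat r^2=\frac{1+\eta/2}{\alpha}\big\{\hat Q_+(\hat a,\hat w)+C_1\omega_N^2\big\}.\tag{2.3}
$$

A minimizer exists because a quadratic polynomial either attains its infimum or is unbounded below. Leaving half of the sources unused lets us prove coverage without assuming that the mean functions are independent.

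## 3. Assumptions and an RKHS framework

**Assumption 1** (Exchangeability). The vector $(f^{(0)},\dots,f^{(M)})$ is exchangeable, and $\mathbb E\|f^{(0)}\|_{\mathcal H}^2\le1$.

**Assumption 2** (Errors). Given the mean functions, the errors are independent, and the law of $e_i^{(m)}$ depends on those functions only through $f^{(m)}$. Under this law, $\mathbb E\exp(ue_i^{(m)})\le\exp(u^2/2)$ for all $u\in\mathbb R$.

Let $V$ be a bounded, symmetric, nonnegative bilinear form on $\mathcal H$, such as $V(f,g)=\int fg\,dP$ for a reference design $P$. Put $\|f\|^2=V(f,f)+\lambda\|f\|_{\mathcal H}^2$.

**Assumption 3** (Norm equivalence). There is $b\ge1$ such that, for $\mathcal B$ equal to the target sample or any source block,
$$
b^{-1}\|f\|^2\le\|f\|_{\mathcal B}^2:=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}f(X_i)^2+\lambda\|f\|_{\mathcal H}^2\le b\|f\|^2,\qquad f\in\mathcal H.\tag{3.1}
$$

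An interval is **honest** if it covers $f^{(0)}(x)$ with probability at least $1-\alpha$ under every law satisfying Assumptions 1 and 2.

**Remark 1.** Assumption 1 covers independent draws from any population with the stated second moment. It also covers any fixed list with mean squared norm at most one, assigned to the datasets in uniformly random order. Coverage is then an average over assignments. Other known bounds on the norm and the noise are absorbed by rescaling $R$ and $Y$.

Assumption 3 concerns only the observed designs. If it holds for $N$, it holds with the same $b$ for all smaller $N$. Section 4.3 verifies it for random designs.

Let $K$ be the reproducing kernel of $(\mathcal H,\|\cdot\|)$, and define
$$
\omega_N^2=\frac{K(x,x)}N=\max\{f(x)^2:N\,V(f,f)+\|f\|_{\mathcal H}^2\le1\}.\tag{3.2}
$$
This is the analogue of (2.2) for $N$ observations from the reference design. By (3.1),
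$$
\bar\omega^2\le b\,(N/n_0)\,\omega_N^2,\qquad \bar\omega\asymp\omega_{n_0},\qquad \omega_N/\sqrt c\le\omega_{cN}\le\omega_N\quad(c\ge1).\tag{3.3}
$$

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $G$, followed by zeros. Put
$$
D_1=\min\{k\ge1:\gamma_k\le k\},\qquad D_2(u)=\#\{k:\gamma_k>u\},\qquad s=\frac{n_0}n,\qquad t=\frac Nn .
$$
Roughly, the target can detect variation in $D_2$ directions, but a single population can vary detectably in only $D_1$ of them. The critical number of sources is
$$
M^*(u)=t^2+(1+s)(1+t)D_1+s(1+s)D_2(u).\tag{3.4}
$$

## 4. Finite-sample analysis

### 4.1 Coverage and oracle length

**Theorem 4.1** (Sufficiency). *Let $\alpha,\eta\in(0,1)$ and suppose Assumption 3 holds. There is $C=C(\alpha,\eta,b)$ such that, if*
$$
M\ge C\,M^*(1/C),
$$
*the interval of Section 2.2 is honest. Moreover, under every law satisfying Assumptions 1 and 2,*
$$
\mathbb E\,\hat r^2\le\frac{1+\eta}\alpha\,\tau^2+C\omega_N^2.\tag{4.1}
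$$

The constant does not depend on the kernel, the point $x$, the sample sizes or the population. An oracle using Chebyshev's inequality would report the squared radius $\tau^2/\alpha$, so the leading term loses only the factor $1+\eta$.

**Corollary 4.2** (Adaptation to all convex classes). *Let $\mathcal G\subseteq\mathcal H$ be convex. Let $R^*(\mathcal G)$ be the minimax mean squared error for $f(x)$ over $\mathcal G$, based on the target design with standard normal errors. Under the conditions of Theorem 4.1, if $f^{(0)}\in\mathcal G$ almost surely, then*
$$
\mathbb E\,\hat r^2\le\frac{5(1+\eta)}{4\alpha}R^*(\mathcal G)+C\omega_N^2 .
$$

Indeed, $\tau^2$ is at most the minimax affine risk over $\mathcal G$. For a linear functional, a convex class and Gaussian errors, that risk is at most $\frac54R^*(\mathcal G)$ (Donoho, 1994).

The procedure does not know $\mathcal G$. It may be a smoother ball around an unknown rough center, an additive class, or a class depending on an unknown projection of the covariates. If the functions lie in an unknown affine space of dimension $r$, comparison with least squares shows that $\tau^2$, averaged over the target design points, is at most $r/n_0$. In all these cases the mean functions may be a constant distance apart.

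### 4.2 Necessity of the sample size relationship

**Theorem 4.3** (Necessity). *Let $\alpha\le1/10$ and $\Lambda\ge1$, and suppose Assumption 3 holds. There is $C=C(\Lambda,b)$ with the following property. If*
$$
M\le M^*(C)/C,
$$
*then for every honest interval there is a finitely supported law $\Pi$ on the unit ball of $\mathcal H$ such that*
$$
\mathbb E\,\hat r\ge\Lambda\tau+\omega_N/C
$$
*when the mean functions are independent draws from $\Pi$ and the errors are standard normal.*

The three terms of (3.4) have separate causes. The first is the cost of certifying that the bias is small. The second is the cost of learning the weights of the oracle smoother. The third is the cost of finding the directions in which the population varies.

To combine the two theorems, define the optimal remainder
$$
\mathcal R(\Lambda)=\inf_{\text{honest intervals}}\ \sup\,(\mathbb E\,\hat r-\Lambda\tau),
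$$
where the supremum is over laws satisfying Assumptions 1 and 2. Put
$$
M_0(u)=(1+s)\{D_1+sD_2(u)\},\qquad N_*=n_0\vee\frac{nM}{\sqrt M+(1+s)D_1}.
$$

**Corollary 4.4** (Effective sample size). *Let $\alpha\le1/10$ and $\Lambda>\alpha^{-1/2}$. There is $C=C(\alpha,\Lambda,b)$ such that, if Assumption 3 holds with $N=CN_*$, then*
$$
\mathcal R(\Lambda)\asymp
\begin{cases}
\omega_{N_*},& M\ge CM_0(1/C),\\
\omega_{n_0},& M\le M_0(C)/C.
\end{cases}
$$
*The implied constants depend only on $\alpha,\Lambda,b$.*

The next proposition uses the two-point argument of Low (1997). Part (1) shows that exchangeability cannot simply be dropped. Part (2) shows that a leading factor of order $1/\alpha$ in (4.1) is unavoidable when $\omega_N=o(\bar\omega)$.

**Proposition 4.5.** *Let $\alpha\le1/10$, let the errors be standard normal, and let $M,n$ be arbitrary.*

1. *If an interval has coverage $1-\alpha$ for every fixed vector of mean functions in the unit ball, then $\mathbb E\hat r\ge\bar\omega/50$ when all mean functions vanish.*
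2. *There is a population with $\tau\le\sqrt\alpha\,\bar\omega$ under which every honest interval has $\mathbb E\hat r\ge\bar\omega/50$.*

**Remark 2.** Theorem 4.2 of Shang, Sang and Jin (2025) asserts the pooled-sample rate for each fixed target and arbitrary sources. Their Example 2 allows a total sample size $n_0^{3/2}$, which would give error $n_0^{-3/4}$ up to logarithms. Take $f^{(0)}=\theta f$ and hold the sources fixed. Then $\theta$ would be estimable with error $o_{\mathbb P}(n_0^{-1/2})$ at every $\theta$ in a Gaussian linear model, which is impossible.

The gap is in the step of their proof that treats the first-stage target fit like the source fits. That fit enters every calibrated source response, and its variance is governed by $n_0$ alone. This objection does not concern their results for equal mean functions.

### 4.3 Examples

Suppose the covariates are drawn independently of each other and of the mean functions. Suppose also that each design distribution has a squared $L_2$ norm within a fixed factor of $V(f,f)$, and that $\sup_uK(u,u)\le h^{-1}$ with $h\le1$. Apply the operator Bernstein inequality (Minsker, 2017) to $K_{X_i}\otimes K_{X_i}$. For a suitable fixed $b$, a block violates (3.1) with probability at most $Ch^{-1}e^{-c|\mathcal B|h}$. Assumption 3 therefore holds with probability tending to one if $(n_0\wedge n)h\gg\log(2M/h)$.

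If $\mu_\nu$ are the eigenvalues of $V$ relative to $\|\cdot\|_{\mathcal H}^2$, then (3.1) and the min-max principle give $\gamma_\nu/n_0+\lambda\asymp\mu_\nu+\lambda$. In the examples, $V$ is the Lebesgue inner product and the design densities are bounded above and below.

**Example 1.** Let $\mathcal H$ be the periodic Sobolev space of order $\beta>d$ on $[0,1]^d$. Then $h^{-1}\asymp N^{d/(2\beta)}$, and
$$
\omega_N\asymp N^{-\frac{2\beta-d}{4\beta}},\qquad D_1\asymp n_0^{\frac d{2\beta+d}},\qquad D_2(u)\asymp n_0^{\frac d{2\beta}}\quad\text{for fixed }u .
$$
A remainder of order $n_0^{-1/2}$ corresponds to $N=n_0^{2\beta/(2\beta-d)}$. For $n\ge n_0$ the critical number of sources is then
$$
M^*\asymp (N/n)^2+(1+N/n)\,n_0^{d/(2\beta+d)} .
$$
This has order $n_0^{2d/(2\beta-d)}$ when $n=n_0$. It decreases to $n_0^{d/(2\beta+d)}$ at $n=N$, and larger sources bring no further reduction. A few very large sources therefore cannot replace many moderate ones.

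For cubic splines ($\beta=2$, $d=1$) and $n=n_0$, Corollary 4.4 gives the following.

| Number of sources | Effective sample size | Optimal remainder |
|---|---|---|
| $M\ll n_0^{1/4}$ | $n_0$ | $n_0^{-3/8}$ |
| $n_0^{1/4}\ll M\le n_0^{2/5}$ | $n_0^{4/5}M$ | $(n_0^{4/5}M)^{-3/8}$ |
| $n_0^{2/5}\le M\le n_0^{2/3}$ | $n_0\sqrt M$ | $(n_0\sqrt M)^{-3/8}$ |

At $M\asymp n_0^{1/4}$, the effective sample size jumps from $n_0$ to $n_0^{21/20}$.

**Example 2.** Let $R$ be the periodic kernel on $[0,1]$ with Fourier coefficients $\exp(-|\nu|^\beta)$, $\beta>0$. Then $\omega_N^2\asymp(\log N)^{1/\beta}/N$ and $D_1\asymp D_2(u)\asymp(\log n_0)^{1/\beta}$. For $n=n_0$, the critical number of sources for a remainder of order $n_0^{-1/2}$ is $(\log n_0)^{2/\beta}$.

## 5. Conclusions

Dissimilar sources can improve nonparametric inference by identifying a good smoother for the target and certifying its bias. Under exchangeability, (3.4) is the sample size relationship that permits this, up to constants, for every RKHS. The proofs apply unchanged to any bounded linear functional in place of $f(x)$.

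The coverage is marginal over the choice of target, and it requires known bounds on the noise level and the mean squared norm. The constants in the remainder have not been optimized, and we have not studied numerical performance. The sharp relationship for very unequal source sizes remains open. So does the cost of replacing $\alpha^{-1/2}$ by the normal quantile at Gaussian populations.

## 6. Proofs

Write $\omega=\omega_N$, $y_m=f^{(m)}(x)$ and $z_m=Af^{(m)}$. For $u,v\in\mathbb R^L$ let $\langle u,v\rangle_L=L^{-1}\sum_mu_mv_m$, with norm $\|\cdot\|_L$. Put
$$
\rho_m(a,w)=y_m-a-w^\top z_m,\qquad Q(a,w)=\|\rho(a,w)\|_L^2+|w|^2,
$$
$$
\Sigma=\frac1L\sum_{m=1}^Lz_mz_m^\top,\qquad q(w)=w^\top\Sigma w,\qquad B^2=\frac1L\sum_{m=1}^L\|f^{(m)}\|_{\mathcal H}^2 .
$$
Note that $\mathbb EB^2\le1$. We say that a variable $Z$ has *proxy* $\sigma^2$ if $\mathbb Ee^{uZ}\le e^{\sigma^2u^2/2}$ for all $u$.

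Let $P$ project onto the orthogonal complement of the leading $D_1-1$ eigenvectors of $G$. Then $|PAf|^2\le\gamma_{D_1}\|f\|_{\mathcal H}^2$, so $\operatorname{tr}(P\Sigma)\le D_1B^2$. By Ky Fan's principle, the eigenvalues $\lambda_\nu(\Sigma)$ satisfy
$$
D_*:=\sum_\nu\min\{1,\lambda_\nu(\Sigma)\}\le D_1(1+B^2).\tag{6.1}
$$

### 6.1 Three lemmas

**Lemma 6.1.** *Given the mean functions, we can write $\hat y_{mj}=\bar y_{mj}+\zeta_{mj}$ and $\hat z_{mj}=\bar z_{mj}+\xi_{mj}$, where the barred terms are nonrandom and*
$$
|\bar y_{mj}-y_m|^2\le b\,\omega^2\|f^{(m)}\|_{\mathcal H}^2,\qquad|\bar z_{mj}-z_m|^2\le b^2\frac{n_0}N\|f^{(m)}\|_{\mathcal H}^2 .
$$
*The pairs $(\zeta_{mj},\xi_{mj})$ are independent. The variable $\zeta_{mj}$ has proxy $bt\omega^2$, and $w^\top\xi_{mj}$ has proxy $b^2s|w|^2$ for every $w$.*

*Proof.* Let $\mathcal B=\mathcal B_{mj}$. The normal equations give, for every $g\in\mathcal H$,
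$$
\langle\hat f_{mj}-f^{(m)},g\rangle_{\mathcal B}=-\lambda\langle f^{(m)},g\rangle_{\mathcal H}+\frac1n\sum_{i\in\mathcal B}e_i^{(m)}g(X_i^{(m)}).
$$
The square of the first term is at most $\lambda\|f^{(m)}\|_{\mathcal H}^2\|g\|_{\mathcal B}^2$. The second term has proxy $\|g\|_{\mathcal B}^2/n$.

By (3.1) and (3.2), $f(x)^2\le bN\omega^2\|f\|_{\mathcal B}^2$ and $(w^\top Af)^2\le b^2n_0|w|^2\|f\|_{\mathcal B}^2$. Take $g$ to be the representer of each of these two functionals. ∎

**Lemma 6.2.** *Condition on the mean functions. Let $p=\dim S_0$ and*
$$
\iota=B^2n_0/N+sp/L+s\sqrt{p/L}.
$$
*For a fixed subspace $S\subseteq S_0$ of dimension $k$, there are nonnegative random variables $\Delta,\Omega$ such that*
$$
|\hat Q(a,w)-Q(a,w)|\le\varepsilon Q(a,w)+\Delta|w|^2+\Omega\,\omega^2\qquad(a\in\mathbb R,\ w\in S).\tag{6.2}
$$
*There is also a nonnegative $\Delta'$, depending only on blocks 3 and 4, such that*
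$$
|\hat q(w)-q(w)|\le q(w)/2+\Delta'|w|^2\qquad(w\in S_0).\tag{6.3}
$$
*With $C=C(\varepsilon,b)$, the conditional expectations satisfy*
$$
\mathbb E\Delta+\mathbb E\Delta'\le C\iota,\qquad
\mathbb E\Omega\le C\Big\{B^2+\frac t{\sqrt L}+\frac{t(1+s)(k+1)}L\Big\}.
$$

*Proof.* The vector of residuals from block $j$ is $\rho+\delta_j+\nu_j$, where
$$
\delta_{mj}=(\bar y_{mj}-y_m)-w^\top(\bar z_{mj}-z_m),\qquad\nu_{mj}=\zeta_{mj}-w^\top\xi_{mj}.
$$
As $(a,w)$ ranges over $\mathbb R\times S$, the vector $\rho+\delta_j$ stays in a nonrandom subspace of $\mathbb R^L$ of dimension at most $k+2$. Let $P_j$ be the orthogonal projection onto that subspace, and put
$$
H=\max_j\|\delta_j\|_L+\max\{\|P_1\nu_2\|_L,\|P_2\nu_1\|_L\}.
$$
Expanding the product gives
$$
|\hat Q-Q|\le2\|\rho\|_LH+H^2+|\langle\nu_1,\nu_2\rangle_L|
\le\varepsilon\|\rho\|_L^2+(1+\varepsilon^{-1})H^2+|\langle\nu_1,\nu_2\rangle_L|.\tag{6.4}
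$$

We first bound the terms of $H$. Lemma 6.1 gives
$$
\|\delta_j\|_L^2\le CB^2\{\omega^2+(n_0/N)|w|^2\},\qquad\mathbb E\|P_1\zeta_2\|_L^2\le bt\omega^2(k+2)/L .
$$
For $|w|=1$ and $\|u\|_L=1$, the variable $\langle u,w^\top\xi_2\rangle_L$ has proxy $b^2s/L$. Take $1/4$-nets of the unit spheres of $S$ and of the range of $P_1$. They have at most $9^k$ and $9^{k+2}$ points, so a union bound gives
$$
\mathbb E\sup_{w\in S,\,|w|\le1}\|P_1(w^\top\xi_2)\|_L^2\le Csk/L\le Csp/L .
$$
The same bounds hold with the indices 1 and 2 interchanged.

For the last term of (6.4), let $J$ be the projection onto $S$ of $L^{-1}\sum_m(\zeta_{m1}\xi_{m2}+\zeta_{m2}\xi_{m1})$. Then
$$
|\langle\nu_1,\nu_2\rangle_L|\le|\langle\zeta_1,\zeta_2\rangle_L|+|J|\,|w|+|\langle w^\top\xi_1,w^\top\xi_2\rangle_L| .
$$
Independence of the blocks gives
$$
\mathbb E|\langle\zeta_1,\zeta_2\rangle_L|\le bt\omega^2/\sqrt L,\qquad\mathbb E|J|^2\le4b^3st\omega^2k/L .
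$$
For unit $w$, the products $(w^\top\xi_{m1})(w^\top\xi_{m2})$ are independent and centered, with subexponential norm at most $Cs$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and a $1/4$-net yield
$$
\mathbb E\sup_{w\in S,\,|w|\le1}|\langle w^\top\xi_1,w^\top\xi_2\rangle_L|\le Cs\big(\sqrt{p/L}+p/L\big).
$$
Now use $|J||w|\le\varepsilon|w|^2+|J|^2/\varepsilon$ and collect terms to obtain (6.2).

For (6.3), repeat the argument with blocks 3 and 4, with $S=S_0$, and with $1/2$ in place of $\varepsilon$. Set $a$, $y_m$, $\bar y_{mj}$ and $\zeta_{mj}$ to zero, so that $J$ and all terms containing $\omega$ vanish. ∎

The next lemma passes from the sources to the target. Its loss is truncated, so no higher moments of the population are needed. For $\theta=(c,a,w)\in\mathbb R^2\times\mathbb R^{n_0}$ with $|w|\le1$, put
$$
\ell_\theta(f)=\min\big[1,\{cf(x)-a-w^\top Af\}^2\big].
$$

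**Lemma 6.3.** *Let $\hat\theta$ be any such parameter determined by the mean functions and data of sources $1,\dots,L$. If $L\ge D_1$, then for a universal constant $C$,*
$$
\mathbb E\,\ell_{\hat\theta}(f^{(0)})\le\mathbb E\,\frac1L\sum_{m=1}^L\ell_{\hat\theta}(f^{(m)})+C(D_1/L)^{1/3}.
$$

*Proof.* By Assumptions 1 and 2, $(\hat\theta,f^{(0)})$ has the same law as $(\hat\theta,f^{(L+m)})$ for $1\le m\le L$. Swapping $f^{(m)}$ with $f^{(L+m)}$ preserves the joint law of the mean functions. Hence the difference of the two expectations is at most
$$
2\,\mathbb E\sup_\theta\frac1L\sum_{m=1}^L\epsilon_m\ell_\theta(f^{(m)}),\tag{6.5}
$$
where the $\epsilon_m$ are independent random signs.

Condition on the mean functions. Split $w$ into its component in the eigenspaces of $\Sigma$ with eigenvalues above one, and the rest. This writes $cy_m-a-w^\top z_m=u_m+v_m$. The vector $u$ lies in a fixed space of dimension at most $D_*+2$, while
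$$
\|v\|_L\le1,\qquad \mathbb E_\epsilon\sup_v\langle\epsilon,v\rangle_L\le\sqrt{D_*/L}.
$$

Fix $T\ge1$ and clip each $u_m$ to $[-T-1,T+1]$. This changes $\min\{1,(u_m+v_m)^2\}$ only when $|v_m|>T$, which happens for a fraction at most $T^{-2}$ of the indices.

A clipped linear space of dimension $k$ is a VC-subgraph class of index at most $k+2$. The entropy integral bounds its Rademacher average by $CT\sqrt{k/L}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, Corollary 2.2.8). The map $r\mapsto\min(1,r^2)$ is 2-Lipschitz. By the contraction inequality, the conditional Rademacher average in (6.5) is therefore at most
$$
T^{-2}+CT\sqrt{(D_*+2)/L}.
$$
Take expectations, use (6.1), and choose $T=(L/D_1)^{1/6}$. ∎

### 6.2 Proof of Theorem 4.1

Choose $\varepsilon\in(0,1/4)$ so small that
$$
\frac{\alpha}{(1+\eta/2)(1-2\varepsilon)}+5\varepsilon\le\alpha,\qquad
(1+\eta/2)\{(1+\varepsilon)(1+3\varepsilon)^2+\varepsilon\}\le1+\eta.\tag{6.6}
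$$
Suppose $N\ge C_0n_0$ and $M\ge C_0M^*(1/C_0)$, with $C_0\ge\varepsilon^{-2}$. Then $L\ge M/3$ and $p\le D_2(1/C_0)$. By (3.4), each of
$$
t^2/L,\qquad (1+s)(1+t)D_1/L,\qquad s(1+s)p/L
$$
is at most $3/C_0$. We can therefore fix $C_0=C_0(\varepsilon,b)$ so that the last term in Lemma 6.3 is at most $\varepsilon$ and, unconditionally,
$$
\mathbb E\Delta+\mathbb E\Delta'\le\varepsilon^3/2.\tag{6.7}
$$
This remains true when $S$ is chosen using blocks 3 and 4, since those blocks are conditionally independent of blocks 1 and 2.

If $N<C_0n_0$, the target-only interval is honest by Chebyshev's inequality, and (3.3) gives (4.1). From now on assume $N\ge C_0n_0$.

*Coverage.* Consider the event $\{B^2\le1/\varepsilon,\ \Delta'\le\varepsilon^2/2\}$, which has probability at least $1-2\varepsilon$. On this event, (6.3) and the definition of $\hat S$ give $q(w)\ge\varepsilon^2|w|^2/3$ for all $w\in\hat S$. By (6.1),
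$$
\dim\hat S\le3\varepsilon^{-2}(1+\varepsilon^{-1})D_1 .
$$
Apply Lemma 6.2 with $S=\hat S$. On the same event, the conditional mean of $\Omega$ is at most a constant $C'(\varepsilon,b)$. Set $C_1=C'/\varepsilon$. Markov's inequality shows that
$$
\mathcal E=\{B^2\le1/\varepsilon,\ \Delta'\le\varepsilon^2/2,\ \Delta\le\varepsilon,\ \Omega\le C_1\}
$$
has probability at least $1-4\varepsilon$.

On $\mathcal E$, (6.2) gives $(1-2\varepsilon)Q(\hat a,\hat w)\le\hat Q_+(\hat a,\hat w)+C_1\omega^2$. Consequently
$$
\frac{Q(\hat a,\hat w)}{\hat r^2}\le\frac\alpha{(1+\eta/2)(1-2\varepsilon)}\le1.\tag{6.8}
$$
Let $\hat\theta=(1,\hat a,\hat w)/\hat r$ on $\mathcal E$, and $\hat\theta=0$ otherwise. By (6.8), Lemma 6.3 applies to $\hat\theta$.

The error of the center is $f^{(0)}(x)-\hat\mu=\rho_0(\hat a,\hat w)-\hat w^\top e^{(0)}$. Condition on all mean functions and the source data. On $\mathcal E$, Chebyshev's inequality bounds the probability of a miss by $\ell_{\hat\theta}(f^{(0)})+|\hat w|^2/\hat r^2$. Lemma 6.3 now gives
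$$
\mathbb P\{|f^{(0)}(x)-\hat\mu|>\hat r\}\le4\varepsilon+\mathbb E\big[\mathbf 1_{\mathcal E}\,Q(\hat a,\hat w)/\hat r^2\big]+\varepsilon .
$$
This is at most $\alpha$ by (6.6) and (6.8).

*Length.* Let $(a^*,w^*)$ attain (2.1). Then $\mathbb EQ(a^*,w^*)=\tau^2$ and $|w^*|\le\tau$. Decompose $w^*$ orthogonally as
$$
w^*=w^\circ+w'+w'',\qquad w^\circ\in\hat S,\quad w'\in S_0\cap\hat S^\perp,\quad w''\in S_0^\perp .
$$
The definition of $S_0$ gives $q(w'')\le\varepsilon^2B^2\tau^2$. Since $\hat q(w')\le\varepsilon^2|w'|^2$, (6.3) gives $q(w')\le2(\varepsilon^2+\Delta')\tau^2$. By Minkowski's inequality and (6.7),
$$
\{\mathbb EQ(a^*,w^\circ)\}^{1/2}\le\tau+\{\mathbb Eq(w')\}^{1/2}+\{\mathbb Eq(w'')\}^{1/2}\le(1+3\varepsilon)\tau .
$$
Apply Lemma 6.2 again, now with $S=\operatorname{span}(w^\circ)$. Here $k\le1$, so $\mathbb E\Omega\le C$. Therefore
$$
\mathbb E\hat Q_+(\hat a,\hat w)\le\mathbb E\hat Q_+(a^*,w^\circ)\le\{(1+\varepsilon)(1+3\varepsilon)^2+\varepsilon\}\tau^2+C\omega^2 .
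$$
Together with (2.3) and (6.6), this proves (4.1). ∎

### 6.3 Proof of Theorem 4.3

We use a strong data processing inequality of the type introduced by Ahlswede and Gács (1976), and include its short proof. Mutual information is denoted by $I$.

**Lemma 6.4.** *Let $u$ be uniform on $\{-1,1\}^k$, let $W$ be any random variable, and let $\xi\sim N(0,I_k)$ be independent of $(u,W)$. Then*
$$
\mathbb E\big|\mathbb E[u\mid W]\big|^2\le2I(W;u),\qquad I(W;\sigma u+\xi)\le\min(1,4\sigma^2)\,I(W;u).
$$

*Proof.* Write $\tilde u=\sigma u+\xi$. For $k=1$ put $\bar u=\mathbb E[u\mid W]$. Pinsker's inequality gives $\mathbb E\bar u^2\le2I(W;u)$.

The conditional density of $\tilde u$ given $W$, relative to its marginal law, is $1+\bar u\tanh(\sigma\tilde u)$. Bounding relative entropy by chi-squared divergence gives
$$
I(W;\tilde u)\le\mathbb E\bar u^2\,\min\{1,\sigma^2(1+\sigma^2)\}\le4\sigma^2I(W;u).
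$$

For general $k$, the first claim follows from $\sum_jI(W;u_j)\le I(W;u)$. For the second, independence of the coordinates and data processing give
$$
I(W;\tilde u)=\sum_jI(W,\tilde u_{<j};\tilde u_j)\le4\sigma^2\sum_jI(W,\tilde u_{<j};u_j)\le4\sigma^2\sum_jI(W,u_{<j};u_j)=4\sigma^2I(W;u).
$$
The bound with factor one is ordinary data processing. ∎

*Test functions.* Let $A_mf\in\mathbb R^{4n}$ be the vector of values of $f$ on the design of source $m$. Let $g$ be the maximizer in (3.2) with positive value at $x$, divided by $100\sqrt b$. By (3.1) and $N\ge n_0$,
$$
\delta:=g(x)=\frac{\omega}{100\sqrt b},\qquad\|g\|_{\mathcal H}\le0.01,\qquad|Ag|\le0.01,\qquad|A_mg|^2\le1/t.\tag{6.9}
$$
In particular, deleting a term $\vartheta g$ with $|\vartheta|\le1$ from the target mean changes the conditional law of the data by at most $0.005$ in total variation.

Suppose $\gamma_{k+1}\ge1$. The span of the leading $k+1$ eigenvectors of $A^*A$ contains a $k$-dimensional space of functions vanishing at $x$. Hence there is a linear map $v\mapsto\varphi_v$ from $\mathbb R^k$ to $\mathcal H$ with
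$$
\varphi_v(x)=0,\qquad|A\varphi_v|=|v|,\qquad\|\varphi_v\|_{\mathcal H}^2\le\frac{|v|^2}{\gamma_{k+1}},\qquad|A_m\varphi_v|^2\le\frac{8b^2|v|^2}s.\tag{6.10}
$$
The last bound follows from (3.1), since $\|\varphi_v\|^2\le b|v|^2(n_0^{-1}+N^{-1})$.

Convexity of relative entropy and the chi-squared bound also give
$$
\mathrm{KL}\big(\tfrac12N(v,I)+\tfrac12N(-v,I)\,\big\|\,N(0,I)\big)\le\min\{|v|^2/2,\ \log\cosh(|v|^2)\}\le\tfrac12\min(|v|^2,|v|^4).\tag{6.11}
$$

Fix $T=\lceil10^5\Lambda\rceil$. We shall find a population with $\mathbb E\hat r-\Lambda\tau\ge10^{-5}\delta/T$, which proves the theorem. Below, $C'$ denotes constants depending only on $T$ and $b$, and $C$ is taken large relative to all of them. Let $W$ denote the source data together with any randomization used by the interval.

*Case 1: $M\le t^2/100$.* Compare the point mass at zero with the uniform law on $\{g,-g\}$. By (6.9), (6.11) and Pinsker's inequality, the two laws of the full data are within $0.1$ in total variation.

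Under the point mass, the interval contains zero with probability at least $0.9$. By honesty under the other law, it also meets $\{\delta,-\delta\}$ with probability at least $0.8$. Thus $\mathbb E\hat r\ge0.35\,\delta$, while $\tau=0$.

Outside Case 1, we have $s(1+s)\le(1+s)(1+t)\le2(1+t^2)\le202M$. For $C\ge300$, one of the last two terms of $M^*(C)$ must be at least $CM/3$. The corresponding dimension, $D_1$ or $D_2(C)$, is then at least $C/606$.

*Case 2: $s(1+s)D_2(C)\ge CM/3$.* Take $k=D_2(C)-1$, so that $\gamma_{k+1}>C$. For $u\in\{-1,1\}^k$ put
$$
f_u=\varphi_{Tu/\sqrt k}+g,
$$
and let $\Pi_u$ be uniform on $\{f_u,-f_u\}$. These functions lie in the unit ball for large $C$. Choosing $a=0$ and $w=\delta Af_u/|Af_u|^2$ in (2.1) gives $\tau\le\delta/(T-1)$.

Draw $u$ uniformly. Since $|A_mf_u|^2\le C'/s$, (6.11) yields
$$
I(W;u)\le\frac{C'M}{s(1+s)}\le\frac{C'k}C .
$$
Write $f^{(0)}=\epsilon f_u$ with a random sign $\epsilon$, and delete $\epsilon g$ from the target mean. The target data become $\epsilon Y'$, where $Y'=A\varphi_{Tu/\sqrt k}+\epsilon e^{(0)}$. The pair $(Y',W)$ is independent of $\epsilon$.

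In suitable orthonormal coordinates, $Y'$ consists of $Tu/\sqrt k+\xi$ and independent noise. Lemma 6.4 therefore gives $I(W;Y')\le C'/C$. For large $C$, the law of $(Y',W)$ is within $0.01$ of the product of its marginals. Under that product, $(\epsilon Y',W)$ is independent of $\epsilon$, because $Y'$ is symmetric. Hence no rule in the original experiment guesses $\epsilon$ with probability above $0.52$.

If the interval covers $f^{(0)}(x)=\epsilon\delta$ and $\hat r<\delta$, the sign of its center equals $\epsilon$. It follows that $\mathbb P(\hat r\ge\delta)\ge0.38$. For some $u$ we thus have $\mathbb E\hat r\ge\delta/3$, which suffices.

*Case 3: $(1+s)(1+t)D_1\ge CM/3$.* Take $k=\lfloor(D_1-1)/(4T^2)\rfloor$. For large $C$,
$$
k\ge D_1/(8T^2),\qquad \gamma_{k+1}\ge\gamma_{D_1-1}>D_1-1\ge4T^2k .
$$
Let $\psi$ round to the nearest point of $\{j/T:j\in\mathbb Z,\ |j|\le T^2\}$. For $u\in\{-1,1\}^k$, let $\Pi_u$ be the law of
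$$
f=\varphi_{Tz}+\vartheta g,\qquad\vartheta=\psi(Z)/T,\qquad Z=u^\top z/\sqrt k,
$$
where $z$ is uniform on $\{-1,1\}^k$. Then $|\vartheta|\le1$ and $\|f\|_{\mathcal H}\le0.51$.

Since $\mathbb EZ^4\le3$, we have $\mathbb E\{\psi(Z)-Z\}^2\le4/T^2$. The vector $w=\delta T^{-2}k^{-1/2}A\varphi_u$ has norm $\delta/T^2$ and satisfies $w^\top A\varphi_{Tz}=\delta Z/T$. Substituting it into (2.1) gives
$$
\tau\le4\delta/T^2.\tag{6.12}
$$

Next draw $u$ uniformly, and put $\sigma^2=16b^2T^2/s$. By (6.9) and (6.10), the mean vector of each source is the image of $(\sigma z,\sqrt{2/t}\,\vartheta)$ under a linear contraction not depending on $u$. Its data can therefore be simulated from
$$
\tilde z=\sigma z+\xi,\qquad\tilde\vartheta=\sqrt{2/t}\,\vartheta+\xi',
$$
with $\xi,\xi'$ standard normal, by applying that contraction and adding independent Gaussian noise.

Given $u$, neither the law of $\tilde z$ nor that of $\tilde\vartheta$ depends on $u$. Comparison with the product of these two laws, followed by Lemma 6.4, gives
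$$
I(u;\tilde z,\tilde\vartheta)\le I(\tilde\vartheta;\tilde z\mid u)\le\min(1,4\sigma^2)\,I(\tilde\vartheta;z\mid u)\le\min(1,4\sigma^2)\min\{1/t,\ \log(2T^2+1)\}.
$$
The last step uses $|\vartheta|\le1$ and the fact that $\vartheta$ takes at most $2T^2+1$ values. The sources are independent given $u$, so
$$
I(W;u)\le\frac{C'M}{(1+s)(1+t)}\le\frac{C'k}C.\tag{6.13}
$$

From now on let $z,Z,\vartheta$ refer to the target, and let $\chi\in\{-1,1\}$ be the sign of $\hat\mu$. Deleting $\vartheta g$ from the target mean changes $\mathbb E[\chi Z]$ by at most $0.01$. After the deletion, the target data depend only on $z$ and noise, which are independent of $(u,W)$. By Lemma 6.4 and (6.13), for large $C$,
$$
\mathbb E[\chi Z]\le0.01+k^{-1/2}\,\mathbb E\big|z^\top\mathbb E[u\mid W]\big|\le0.01+\sqrt{2I(W;u)/k}\le0.02.\tag{6.14}
$$

Let $F$ be the event that the interval misses or that $\hat r>0.005\,\delta/T$. Outside $F$, the inequality $\chi Z<0$ forces $|\psi(Z)|\le0.005$, and hence $|Z|\le0.01$. The sharp Khintchine inequality states that $\mathbb E|Z|\ge2^{-1/2}$ (Szarek, 1976). Since $\mathbb EZ^2=1$,
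$$
\mathbb E[\chi Z]\ge2^{-1/2}-2\sqrt{\mathbb P(F)}-0.02 .
$$
Comparison with (6.14) gives $\mathbb P(F)\ge0.11$. The interval misses with probability at most $0.1$, so $\mathbb E\hat r\ge5\cdot10^{-5}\delta/T$ for some $u$. By (6.12), $\Lambda\tau\le4\cdot10^{-5}\delta/T$. This completes the proof. ∎

### 6.4 Proofs of Corollary 4.4 and Proposition 4.5

*Proof of Corollary 4.4.* Choose $\eta\in(0,1)$ with $(1+\eta)/\alpha\le\Lambda^2$. Let $\bar C\ge1$ exceed the constants of both theorems, and put $C=4\bar C$. Note that
$$
M^*(u)=M_0(u)+t^2+(1+s)D_1t .
$$

For $N=2\bar CN_*$, the last two terms sum to at least $\bar CM$. Theorem 4.3 and (3.3) then give $\mathcal R(\Lambda)\gtrsim\omega_{N_*}$.

Suppose $M\ge CM_0(1/C)$. If $N_*>Cn_0$, Theorem 4.1 applies with $N=N_*/C$. Otherwise use the target-only interval. In both cases (3.3) gives $\mathcal R(\Lambda)\lesssim\omega_{N_*}$.

If $M\le M_0(C)/C$, apply Theorem 4.3 with $N=n_0$. The target-only interval gives the matching upper bound. ∎

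*Proof of Proposition 4.5.* Let $g$ be $0.2$ times a maximizer in (2.2), signed so that $g(x)=0.2\,\bar\omega$. The target laws under the mean functions $0$ and $g$ are within $0.1$ in total variation.

For (1), set all source functions to zero. When $f^{(0)}=0$, the interval contains both $0$ and $g(x)$ with probability at least $0.7$. Hence $\mathbb E\hat r\ge0.07\,\bar\omega$.

For (2), let the mean functions be independent, each equal to $g$ with probability $2\alpha$ and to zero otherwise. Then $\tau^2\le2\alpha g(x)^2\le\alpha\bar\omega^2$. The probability of a miss is at most $1/8$ given $f^{(0)}=0$, and at most $1/2$ given $f^{(0)}=g$. The sources are independent of $f^{(0)}$. Given $f^{(0)}=0$, the interval therefore contains both values with probability at least $1/4$. Since $\mathbb P(f^{(0)}=0)\ge0.8$, we obtain $\mathbb E\hat r\ge\bar\omega/50$. ∎
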